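# The distance from an integral functional on $L_1(\Omega,E)$ to the Fréchet subdifferentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(u)=\int_\Omega f(\omega,u(\omega))\,d\mu(\omega)$ be locally bounded on $L_1(\Omega,E)$, or on an open ball of this space, where $\mu$ is atomless and σ-finite and $E$ is a separable Banach space. We prove two sharp lower bounds for uniform approximation of $F$. No continuous, everywhere Fréchet subdifferentiable function does better than the best convex function, and no Fréchet differentiable function does better than the best affine function. The approximants need not be integral functionals. An example shows that no such bound holds for the limiting subdifferential. On $L_p(\Omega,E)$, $1\le p<\infty$, functions with a uniform Taylor remainder $o(\|h\|^p)$ do no better than polynomials of degree at most $p$. Uniformity can be dropped if $p<2$, but in general not if $p\ge2$.

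*Keywords:* Integral functional; Fréchet subdifferential; Limiting subdifferential; Best approximation; $L_p$-spaces

## 1. Introduction

We study the functional

$$F(u)=\int_\Omega f\big(\omega,u(\omega)\big)\,d\mu(\omega),\qquad u\in L_p(\Omega,E),\tag{1.1}$$

in which $1\le p<\infty$, the nonzero measure $\mu$ on $(\Omega,\mathcal A)$ is atomless, σ-finite and complete, and $E$ is a real separable Banach space.

For $p=1$, Chieu [3, Proposition 3.1] used a theorem of Giner [5] to show that every ε-Fréchet subgradient of $F$ satisfies a global inequality. When $F$ is finite everywhere, he deduced that its limiting, Fréchet and Fenchel subdifferentials agree:

$$\partial F(x)=\hat\partial F(x)=\partial^{Fen}F(x).\tag{1.2}$$

Two rigidity statements follow. If $F$ has a Fréchet or limiting subgradient at every point, it is convex. If $F$ is Fréchet differentiable, as in [3, Corollary 3.5], it is affine, since (1.2) applies to both $F$ and $-F$. See [6,7] for later subdifferential formulae and [16] for related degeneracy theorems on operators.

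These results do not say how well $F$ can be approximated by subdifferentiable functions of some other form. The space $L_1$ carries many nonconvex smooth functions, such as $\phi(Tu)$ with $T$ a bounded operator into $\ell_2$ or $c_0$ and $\phi$ smooth. Obstructions to smooth approximation go back to Kurzweil [9], Bonic and Frampton [2], and Leach and Whitfield [10]; they apply, for instance, to the norm of $L_1$. Obstructions to uniformly smooth approximation were found by Nemirovskii and Semenov [14] in Hilbert space and by Tsar'kov [15] in $L_p$. The monograph [8] surveys the subject. We know of no earlier formula for the error in approximating a general integral functional.

Our aim is to find this error. For a locally bounded $F$ on $L_1(\Omega,E)$ or on an open ball, we show that the uniform distance from $F$ to the continuous, everywhere Fréchet subdifferentiable functions *equals* its distance to the continuous convex functions. Likewise, its distance to the Fréchet differentiable functions *equals* its distance to the continuous affine functions. Thus the Fréchet rigidity statements are stable, with the best possible constant. The statement for the limiting subdifferential is not stable at all. We also obtain the counterpart on $L_p$, where the behaviour changes at $p=2$.

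The main tool is a nonlinear version of Lyapunov's convexity theorem. Its proof accumulates small steps on which the linear term vanishes, an idea that comes from [9,10]. For general $p$ we use Lindeberg's replacement argument [12] with two product measures whose moments match. Such measures were used for statistical lower bounds in [11].

Section 2 fixes the notation and collects auxiliary facts. The theorems and the examples showing their sharpness are in Section 3.

## 2. Preliminaries

Throughout, $X=L_p(\Omega,E)$ and

$$D=\{u\in X\mid\|u-c\|<r\},\qquad c\in X,\quad 0<r\le\infty.$$

The integrand $f$ is $\mathcal A\otimes\mathcal B(E)$-measurable, $f(u):=f(\cdot,u(\cdot))$ is integrable for every $u\in D$, and $F$ is locally bounded on $D$. Without the last assumption, $F$ would be at infinite distance from every continuous function. For a class $\mathcal C$ of real functions on $D$, put

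$$d(F,\mathcal C):=\inf_{G\in\mathcal C}\ \sup_{u\in D}|F(u)-G(u)|\in[0,\infty].$$

Let $G:D\to\mathbb R$ and $\varepsilon\ge0$. As in [13],

$$\hat\partial_\varepsilon G(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0}\frac{G(x+h)-G(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\},$$

and $\hat\partial G:=\hat\partial_0G$ is the *Fréchet subdifferential*. The *limiting subdifferential* $\partial G(x)$ consists of the weak\* limits of sequences $x_n^*\in\hat\partial_{\varepsilon_n}G(x_n)$ with $\varepsilon_n\downarrow0$, $x_n\to x$ and $G(x_n)\to G(x)$.

We use the following classes of functions on $D$.

- $\mathcal S_\varepsilon$ consists of the continuous $G$ with $\hat\partial_\varepsilon G(x)\ne\emptyset$ for all $x\in D$.
- $\mathcal K_\varepsilon$ consists of the continuous $G$ such that each $x\in D$ admits $x^*\in X^*$ with
$$G(u)\ge G(x)+\langle x^*,u-x\rangle-\varepsilon\|u-x\|\quad\text{for all }u\in D.$$
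This is the global inequality of [3, Proposition 3.1]. Clearly $\mathcal K_\varepsilon\subset\mathcal S_\varepsilon$, and $\mathcal K_0$ is the class of continuous convex functions.
- $\mathcal P_k$ consists of the continuous polynomials on $X$ of degree at most $k$.
- $\mathcal T_p$ consists of the $G$ such that each $u\in D$ admits $P_u\in\mathcal P_{\lfloor p\rfloor}$ with $P_u(0)=G(u)$ and $G(u+h)=P_u(h)+o(\|h\|^p)$.
- $\mathcal U_p$ consists of the $G\in\mathcal T_p$ such that, for each $s\in(0,r)$,
$$\rho_s(t):=\sup\Big\{\frac{|G(u+h)-P_u(h)|}{\|h\|^p}\ \Big|\ \|u-c\|\le s,\ 0<\|h\|\le t,\ u+h\in D\Big\}\to0\quad(t\downarrow0).$$

Thus $\mathcal T_1$ is the class of Fréchet differentiable functions. By Taylor's formula, $C^\infty\subset\mathcal T_p$. For integer $p$, the class $\mathcal U_p$ contains all functions with a uniformly continuous $p$th derivative.

A subset of a separable Banach space is *Haar null* if it lies in a Borel set all of whose translates are null for one Borel probability measure. Countable unions of Haar null sets are Haar null. A locally Lipschitz real function on an open subset of such a space is Gâteaux differentiable outside a Haar null set; see [1, Chapter 6].

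The letters $\alpha,\beta$ always denote probability vectors in $\mathbb R^m$. We need Lyapunov's theorem in the following form.

**Theorem 2.1.** (See [4, Chapter IX].) *Given $g\in L_1(\Omega,\mathbb R^l)$, $A\in\mathcal A$ and $\alpha$, there is a measurable partition $A_1,\dots,A_m$ of $A$ with $\int_{A_i}g\,d\mu=\alpha_i\int_Ag\,d\mu$ for all $i$.*

The next two lemmas do not use the integral form of $F$. For $x\in D$, define

$$F_\varepsilon(x):=\inf\Big\{\sum_{i=1}^m\alpha_i\big(F(x_i)+\varepsilon\|x_i-x\|\big)\ \Big|\ m\in\mathbb N,\ x_i\in D,\ \sum_{i=1}^m\alpha_ix_i=x\Big\}.\tag{2.1}$$

Then $F_\varepsilon\le F$, and $F_0$ is the convex hull of $F$ on $D$.

**Lemma 2.2.** *If $F_\varepsilon$ is locally bounded, then $F_\varepsilon\in\mathcal K_\varepsilon$.*

**Proof.** Fix $x\in D$, and let $\psi$ be the convex hull of $F+\varepsilon\|\cdot-x\|$ on $D$. The triangle inequality gives

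$$|\psi(u)-F_\varepsilon(u)|\le\varepsilon\|u-x\|\qquad(u\in D).$$

Hence $\psi$ is convex and locally bounded, so it is continuous and has a subgradient $x^*$ at $x$. The displayed estimate now shows that $F_\varepsilon$ is continuous at $x$ and that $F_\varepsilon(u)\ge F_\varepsilon(x)+\langle x^*,u-x\rangle-\varepsilon\|u-x\|$ on $D$. □

The second lemma is the usual duality for best uniform approximation.

**Lemma 2.3.** *One has $d(F,\mathcal P_k)=\frac12\sup\sum_i(\alpha_i-\beta_i)F(x_i)$, where the supremum is over all $m$, all $x_1,\dots,x_m\in D$ and all $\alpha,\beta$ such that*

$$\sum_i(\alpha_i-\beta_i)P(x_i)=0\quad\text{for every }P\in\mathcal P_k.\tag{2.2}$$

*The distance is attained when it is finite.*

**Proof.** The inequality "$\ge$" is immediate. Suppose that the right-hand side $\delta$ is finite, and let $S=\{x_1,\dots,x_m\}\subset D$. If $\gamma\in\mathbb R^m$ annihilates $\mathcal P_k|_S$ and $\sum|\gamma_i|=1$, then $\sum\gamma_i=0$, so $\gamma=(\alpha-\beta)/2$ with $\alpha,\beta$ as in (2.2). By duality in $\ell_\infty^m$, some $P_S\in\mathcal P_k$ satisfies $|F-P_S|\le\delta$ on $S$.

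Take an ultrafilter on the finite subsets of $D$ that contains $\{S\mid u\in S\}$ for every $u\in D$. Along it, $P_S$ converges pointwise on $D$. By Lagrange interpolation on lines, $P_S$ and its homogeneous parts converge pointwise on $X$. By polarization, so do the associated symmetric multilinear forms. The limit $P$ is therefore a polynomial of degree at most $k$, and $|F-P|\le\delta$ on $D$. Since $P$ is bounded on some ball, it is continuous. □

## 3. Main results

The lower bounds on $L_1$ rest on the following nonlinear form of Theorem 2.1. No integral structure is assumed for $G$.

**Proposition 3.1.** *Let $G:D\to\mathbb R$ be continuous, let $\varepsilon\ge0$, and assume one of the following:*

(i) *each $u\in D$ admits $u^*\in X^*$ with*
$$\liminf_{h\to0}\frac{G(u+h)-G(u)-\langle u^*,h\rangle}{\|h\|^p}\ge-\varepsilon;$$

(ii) *$p=1$, $\varepsilon=0$, $X$ is separable, $G$ is locally Lipschitz, and $\hat\partial G\ne\emptyset$ outside a Haar null set.*

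*Let $x=\sum_{i=1}^m\alpha_ix_i$ with $x_i\in D$, let $g\in L_1(\Omega,\mathbb R^l)$, and let $\eta>0$. Then there is a measurable partition $B_1,\dots,B_m$ of $\Omega$ such that $\int_{B_i}g\,d\mu=\alpha_i\int_\Omega g\,d\mu$ for all $i$, the point $u=\sum_i1_{B_i}x_i$ lies in $D$, and*

$$G(u)\ge G(x)-(\varepsilon+\eta)\sum_i\alpha_i\|x_i-x\|^p.\tag{3.1}$$

*In particular, if $G\le F$ on $D$, then*

$$G(x)\le\sum_i\alpha_i\big(F(x_i)+\varepsilon\|x_i-x\|^p\big).\tag{3.2}$$

**Proof.** Put $y_i=x_i-x$. Append to $g$ the components $\|y_i(\cdot)\|^p$ and $\|x_i(\cdot)-c(\cdot)\|^p$ for all $i$, and a strictly positive integrable function $w$.

Call a tuple $\mathbf B=(B_1,\dots,B_m)$ of disjoint measurable sets with union $B$ *balanced* if $\int_{B_i}g\,d\mu=\alpha_i\int_Bg\,d\mu$ for all $i$. Write

$$u_{\mathbf B}=x+\sum_i1_{B_i}y_i,\qquad\sigma(B)=\sum_i\alpha_i\int_B\|y_i(\omega)\|^p\,d\mu.$$

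If $\mathbf B$ is balanced, then $u_{\mathbf B}\in D$, because convexity gives

$$\|u_{\mathbf B}-c\|^p=\|1_{\Omega\setminus B}(x-c)\|^p+\sum_i\alpha_i\|1_B(x_i-c)\|^p\le\sum_i\alpha_i\|x_i-c\|^p<r^p.$$

Call a balanced tuple *good* if $G(u_{\mathbf B})\ge G(x)-(\varepsilon+\eta)\sigma(B)$, and order tuples by componentwise inclusion. The tuple $\mathbf B^1$ of empty sets is good. By dominated convergence and the continuity of $G$, the union of an increasing sequence of good tuples is good.

Given $\mathbf B^n$, choose a good extension $\mathbf B^{n+1}$ for which $\int_{B^{n+1}}w\,d\mu$ is within $1/n$ of the supremum over all good extensions of $\mathbf B^n$. The union $\mathbf B$ of this sequence is good, and no good extension of it adds a set of positive measure. It suffices to show that $\mu(\Omega\setminus B)=0$.

Suppose otherwise, and put $u=u_{\mathbf B}$. We shall find $A\subset\Omega\setminus B$ with $\mu(A)>0$ and a balanced partition $(A_i)$ of $A$ such that

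$$G(u+h)\ge G(u)-(\varepsilon+\eta)\sigma(A),\qquad h:=\sum_i1_{A_i}y_i.\tag{3.3}$$

Then $(B_i\cup A_i)$ is good, a contradiction. Note that $\|h\|^p=\sigma(A)$ for every balanced partition of $A$. Since $\mu$ is atomless, we can choose $A$ of positive measure with all the norms $\|1_Ay_i\|$ as small as we wish.

Assume (i). Each set function $C\mapsto\langle u^*,1_Cy_i\rangle$ is a finite signed measure vanishing on $\mu$-null sets, so it has an integrable density. Apply Theorem 2.1 to $g$ together with these densities. We get a balanced partition of $A$ with

$$\langle u^*,h\rangle=\sum_i\alpha_i\langle u^*,1_Ay_i\rangle=0,$$

since $\sum\alpha_iy_i=0$. If $\sigma(A)$ is small enough, (i) yields (3.3). This proves (3.1) in case (i), for every ball $D$.

Assume (ii). Choose $s>0$ so that the open ball of radius $2s$ about $u$ lies in $D$ and $G$ is Lipschitz there, with constant $L>0$. Let $U$ be the open ball of radius $s$ about $u$, and choose $A$ so that $u+1_Ay_i\in U$ for all $i$. If $\sigma(A)=0$, any balanced partition gives $h=0$, and (3.3) holds. Otherwise, fix $\tau\in(0,s)$ with $4L\tau\le\eta\sigma(A)$.

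Outside a Borel Haar null set $N$, the function $G$ has both a Gâteaux derivative $G'$ and a Fréchet subgradient, and the two necessarily coincide. Take a probability measure vanishing on all translates of $N$. Restricting it to a small ball, normalizing and translating, we obtain such a measure $\nu$ carried by $\{\|z\|<\tau\}$. Define

$$\widetilde G(v)=\int G(v+z)\,d\nu(z)\qquad(v\in U).$$

Then $\widetilde G$ is Lipschitz and $|\widetilde G-G|\le L\tau$ on $U$. For every $v\in U$, the formula $\langle v^*,y\rangle=\int\langle G'(v+z),y\rangle\,d\nu(z)$ defines an element $v^*\in X^*$. If $0\ne h_n\to0$, the quotients

$$\frac{G(v+z+h_n)-G(v+z)-\langle G'(v+z),h_n\rangle}{\|h_n\|}$$

are at least $-2L$ for large $n$ and have a nonnegative lower limit for $\nu$-a.e. $z$. By Fatou's lemma, $v^*\in\hat\partial\widetilde G(v)$.

We may therefore apply case (i) to $\widetilde G$ on $U$, with the points $u+1_Ay_i$, the function $1_Ag$ and the number $\eta/2$. Intersecting the resulting partition with $A$ gives a balanced partition with $\widetilde G(u+h)\ge\widetilde G(u)-\eta\sigma(A)/2$. By the choice of $\tau$, (3.3) follows. So (3.1) holds in case (ii) too.

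Finally, take $g=(f(x_1),\dots,f(x_m))$. The point $u$ in (3.1) then satisfies

$$F(u)=\sum_i\int_{B_i}f(x_i)\,d\mu=\sum_i\alpha_iF(x_i).$$

If $G\le F$, letting $\eta\downarrow0$ gives (3.2). □

We can now compute the distances on $L_1(\Omega,E)$.

**Theorem 3.2.** *Let $p=1$ and $\varepsilon\ge0$, and let $F$ be a locally bounded integral functional on $D$.*

(a) *Every $G\in\mathcal S_\varepsilon$ with $G\le F$ satisfies $G\le F_\varepsilon$. Moreover,*
$$d(F,\mathcal S_\varepsilon)=d(F,\mathcal K_\varepsilon)=\tfrac12\sup_D(F-F_\varepsilon).\tag{3.4}$$

(b) *$d(F,\mathcal T_1)=d(F,\mathcal P_1)$.*

(c) *Let $X$ be separable and $G:D\to\mathbb R$ locally Lipschitz. If $G$ is Fréchet subdifferentiable outside a Haar null set, then $\sup_D|F-G|\ge d(F,\mathcal K_0)$. If $G$ is Fréchet differentiable outside a Haar null set, then $\sup_D|F-G|\ge d(F,\mathcal P_1)$.*

**Proof.** (a) The first assertion follows from (3.2) and (2.1). Put $\Delta=\sup_D(F-F_\varepsilon)$. If $G\in\mathcal S_\varepsilon$ and $|F-G|\le\delta$, then $G-\delta\le F$, whence

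$$F-2\delta\le G-\delta\le F_\varepsilon.$$

Thus $\Delta/2\le d(F,\mathcal S_\varepsilon)\le d(F,\mathcal K_\varepsilon)$. If $\Delta<\infty$, then $F_\varepsilon$ is locally bounded. By Lemma 2.2, the function $F_\varepsilon+\Delta/2$ belongs to $\mathcal K_\varepsilon$, and it is within $\Delta/2$ of $F$.

(b) Let $G\in\mathcal T_1$ and $|F-G|\le\delta$. If (2.2) holds with $k=1$, then $\sum\alpha_ix_i=\sum\beta_ix_i=:x$. Apply (3.2), with $\varepsilon=0$, to $-G-\delta\le-F$ and to $G-\delta\le F$. This gives

$$\sum_i\alpha_iF(x_i)-\delta\le G(x)\le\sum_i\beta_iF(x_i)+\delta.$$

By Lemma 2.3, $d(F,\mathcal P_1)\le\delta$. Since $\mathcal P_1\subset\mathcal T_1$, the equality follows.

(c) The same arguments apply, with case (ii) of Proposition 3.1 in place of case (i). □

**Remark 3.3.** (1) If $F$ itself belongs to $\mathcal S_0$ or $\mathcal T_1$, the theorem says that $F$ is convex or affine, respectively. These are the consequences of (1.2) recalled in the introduction.

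(2) Proposition 3.1 also gives a bang-bang principle without any weak continuity. Let $S\subset L_1(\Omega,E)$ be decomposable, that is, $1_Au+1_{\Omega\setminus A}v\in S$ for all $u,v\in S$ and $A\in\mathcal A$. If $G$ is continuous and Fréchet subdifferentiable on the whole space, then (3.1) shows that $\sup_SG=\sup_{\overline{\operatorname{co}}\,S}G$.

The functional of [3, Example 3.4] illustrates (3.4) and marks the limits of the theorem.

**Example 3.4.** Let $\mu$ be Lebesgue measure on $[0,1]$, let $D=L_1([0,1],\mathbb R)$, and put

$$F(u)=\int_0^1|\sin u|\,d\mu.$$

Then

$$d(F,\mathcal S_\varepsilon)=\tfrac12\max\{0,\,1-\pi\varepsilon/2\}.\tag{3.5}$$

In particular, no member of $\mathcal S_0$ approximates $F$ better than the constant $1/2$. Nevertheless, for every $\delta>0$ there is a function $G$ with $|F-G|\le\delta$ of each of the following kinds:

(a) $G$ is Lipschitz and locally constant on a dense open set, and $0\in\partial G(x)$ for every $x$;

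(b) $G$ is lower semicontinuous, and $0\in\hat\partial G(x)$ for every $x$;

(c) $G$ is continuous and Fréchet differentiable outside a closed Haar null set;

(d) $G$ is Lipschitz and everywhere Gâteaux differentiable.

By (a), Theorem 3.2 fails for the limiting subdifferential, and "Haar null" cannot be replaced by "nowhere dense". By (b) and (c), its continuity and Lipschitz assumptions cannot be omitted. By (d), it fails for Gâteaux derivatives.

We first prove (3.5). The constant functions $0$, $\pi/2$ and $\pi$ show that $\sup(F-F_\varepsilon)\ge1-\pi\varepsilon/2$, so (3.4) gives "$\ge$".

For the converse, let $a\in(0,\pi)$. Consider the function on $\mathbb R$ that is affine on each side of $a$, vanishes at $0$ and $\pi$, and equals $\sin a$ at $a$. It lies below $|\sin|$, and it has the form

$$e\mapsto\sin a+\xi(a)(e-a)-\frac{\pi\sin a}{2a(\pi-a)}|e-a|,$$

with $\xi$ continuous and $|\xi|\le1$. The last coefficient is at most $2/\pi$, by the elementary inequality $\sin a\le4a(\pi-a)/\pi^2$. Extend $\xi$ with period $\pi$ and $\xi(0)=0$. Then

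$$|\sin e|\ge|\sin a|+\xi(a)(e-a)-\tfrac2\pi|e-a|\qquad(a,e\in\mathbb R),$$

and integration gives $F\in\mathcal K_{2/\pi}$. Put $\kappa=\min\{1,\pi\varepsilon/2\}$. The function $\kappa F+(1-\kappa)/2$ lies in $\mathcal K_\varepsilon$. It is within $(1-\kappa)/2$ of $F$, because $0\le F\le1$. This proves (3.5).

For (a), take a dense open set $V\subset\mathbb R$ of measure at most $\delta$. Put $\theta(t)=\int_0^t1_{\mathbb R\setminus V}(s)\,ds$ and $G=\theta\circ F$. On any ball, $F$ is either constant or takes a value in $V$. So $G$ is locally constant on a dense open set, and $0\in\partial G(x)$ for all $x$ by the definition of $\partial G$.

For (b), take $G=\delta\lceil F/\delta\rceil$. Since $F$ is continuous, every point is a local minimizer of $G$.

For (c), join scaled copies of the Cantor function to obtain a continuous $\theta$ with $|\theta(t)-t|\le\delta$ that is locally constant outside a closed null set $Z\subset\mathbb R$. Put $\ell(u)=2\int_0^1u\,d\mu$ and $G=\theta\circ(F+\ell)-\ell$. Then $G$ is locally affine outside the closed set $N=(F+\ell)^{-1}(Z)$. On every line parallel to the constant function $1$, the difference quotients of $F+\ell$ lie in $[1,3]$. Each such line therefore meets $N$ in a null set, so $N$ is Haar null.

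For (d), take $G(u)=\int_0^1\phi(u)\,d\mu$ with $\phi(e)=(\sin^2e+\delta^2)^{1/2}$, and use dominated convergence.

We turn to general $p$. The critical order of smoothness is now $p$, and polynomials take the place of affine functions.

**Theorem 3.5.** *Let $1\le p<\infty$ and $k=\lfloor p\rfloor$, and let $F$ be a locally bounded integral functional on $D$. Then*

$$d(F,\mathcal U_p)=d(F,\mathcal P_k).\tag{3.6}$$

*If $p<2$, then also*

$$d(F,\mathcal T_p)=d(F,C^\infty)=d(F,\mathcal P_1).\tag{3.7}$$

**Proof.** If $p<2$ and $G\in\mathcal T_p$, then $G$ and $-G$ satisfy condition (i) of Proposition 3.1 with $\varepsilon=0$. Since $\mathcal P_1\subset C^\infty\subset\mathcal T_p$, the proof of Theorem 3.2(b) gives (3.7).

For (3.6), note that $\mathcal P_k\subset\mathcal U_p$. Conversely, let $G\in\mathcal U_p$ with $|F-G|\le\delta$, and let $x_i,\alpha,\beta$ satisfy (2.2). Choose $s\in(0,r)$ with $\|x_i-c\|\le s$ for all $i$. By Theorem 2.1, we can divide $\Omega$ into sets $A_1,\dots,A_n$, each carrying exactly $1/n$ of the integral of each function $f(x_i)$ and $\|x_i(\cdot)-c(\cdot)\|^p$.

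For $I=(i_1,\dots,i_n)\in\{1,\dots,m\}^n$, put $u_I=\sum_j1_{A_j}x_{i_j}$. Then

$$\|u_I-c\|^p=\frac1n\sum_j\|x_{i_j}-c\|^p\le s^p,\qquad F(u_I)=\frac1n\sum_jF(x_{i_j}).\tag{3.8}$$

For $0\le j\le n$, define

$$M_j=\sum_I\alpha_{i_1}\cdots\alpha_{i_j}\,\beta_{i_{j+1}}\cdots\beta_{i_n}\,G(u_I).$$

By (3.8), $M_n\ge\sum\alpha_iF(x_i)-\delta$ and $M_0\le\sum\beta_iF(x_i)+\delta$.

The difference $M_j-M_{j-1}$ is an average, over the indices other than $i_j$, of the expressions

$$\sum_i(\alpha_i-\beta_i)G(v+h_i),\qquad h_i=1_{A_j}(x_i-c),$$

where $v$ equals $u_I$ off $A_j$ and $c$ on $A_j$. Here $\|v-c\|\le s$ and $\|h_i\|^p\le s^p/n$. The map $x\mapsto P_v(1_{A_j}(x-c))$ belongs to $\mathcal P_k$, so (2.2) gives $\sum_i(\alpha_i-\beta_i)P_v(h_i)=0$. Only the Taylor remainders are left, and hence

$$|M_j-M_{j-1}|\le\frac{2s^p}{n}\,\rho_s(sn^{-1/p}).$$

Summing over $j$, we obtain

$$\sum_i(\alpha_i-\beta_i)F(x_i)\le2\delta+2s^p\rho_s(sn^{-1/p}).$$

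Let $n\to\infty$. Lemma 2.3 then gives $d(F,\mathcal P_k)\le\delta$. □

**Remark 3.6.** For no $p$ can the remainder $o(\|h\|^p)$ be weakened to $O(\|h\|^p)$. Consider $F$, $\phi$ and $G$ from Example 3.4(d) on $D=L_p([0,1],\mathbb R)$. Bounded polynomials are constant, so $d(F,\mathcal P_k)=1/2$. All derivatives of $\phi$ are bounded. Hence its Taylor remainder of order $j=\lceil p\rceil-1$ at an increment $t$ is at most $C\min\{|t|^j,|t|^{j+1}\}\le C|t|^p$. By integration, $G$ has expansions of degree at most $j$ with remainder at most $C\|h\|^p$ at every point, although $|F-G|\le\delta$.

Formula (3.7) does not extend to $p\ge2$, even with $\mathcal P_{\lfloor p\rfloor}$ in place of $\mathcal P_1$. For scalar autonomous integrands we can say exactly what replaces it: only the behaviour of $f$ at infinity matters. The case of even $p$, and the positivity of the distance for $f(e)=|e|^p$ and other $p$, go back to [9]. The symmetrization in the proof is a device from [14].

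**Theorem 3.7.** *Let $2\le p<\infty$, let $D$ be the open unit ball of $L_p([0,1],\mathbb R)$, and let $F(u)=\int_0^1f(u)\,d\mu$, where $\mu$ is Lebesgue measure, $f:\mathbb R\to\mathbb R$ is continuous, and $f(e)/(1+|e|^p)$ is bounded. Put $b_\pm=\limsup_{e\to\pm\infty}f(e)/|e|^p$ and*

$$b(f)=\begin{cases}0&\text{if }p\text{ is an even integer},\\ \max\{0,(b_++b_-)/2\}&\text{if }p\text{ is an odd integer},\\ \max\{0,b_+,b_-\}&\text{otherwise}.\end{cases}$$

*Then*

$$d(F,\mathcal T_p)=d(F,C^\infty)=\tfrac12\big(b(f)+b(-f)\big).$$

**Proof.** We begin with the upper bound for $d(F,C^\infty)$. Let $q(e)=e^p$ if $p$ is an integer, and $q=0$ otherwise. The map $J(u)=(u,\int q(u)\,d\mu)$ is a $C^\infty$ map from $L_p$ to the separable Hilbert space $L_2\oplus\mathbb R$.

Take $\gamma=\max\{b_+,b_-\}$ for even $p$, $\gamma=(b_+-b_-)/2$ for odd $p$, and $\gamma=0$ otherwise. For each $\eta>0$, the continuous function

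$$e\mapsto(b(f)+\eta)|e|^p+\gamma q(e)-f(e)$$

is bounded below. Suppose that $u_n,u\in D$ and $J(u_n)\to J(u)$. Then $u_n\to u$ in measure. Fatou's lemma for this function, together with $\|u_n\|<1$, gives $\limsup F(u_n)\le F(u)+b(f)+\eta$. Here $\eta$ is arbitrary, and the same argument applies to $-f$.

Consequently, for fixed $\eta>0$ and each $u\in D$, there is an open neighbourhood $W_u$ of $J(u)$ such that

$$-b(-f)-\eta\le F(v)-F(u)\le b(f)+\eta\qquad(v\in D,\ J(v)\in W_u).$$

Open subsets of a separable Hilbert space admit locally finite $C^\infty$ partitions of unity subordinate to any open cover [2]. Choose one, $(\psi_j)$, on $\bigcup_uW_u$, with $\psi_j=0$ outside $W_{u_j}$. Then

$$G(v)=\sum_j\psi_j(J(v))F(u_j)+\tfrac12\big(b(f)-b(-f)\big)$$

is $C^\infty$ on $D$, and $|F-G|\le\frac12(b(f)+b(-f))+\eta$.

For the lower bound, we may assume $f(0)=0$. Let $G\in\mathcal T_p$ and $R=F-G$. It suffices to prove

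$$\sup_DR\ge R(0)+b(f).\tag{3.9}$$

Indeed, adding the same inequality for $-f$ and $-G$ gives $2\sup_D|R|\ge b(f)+b(-f)$. We may suppose that $b:=b(f)>0$, so that $p$ is not even.

Fix $s\in(0,1)$ and $\eta>0$. Let $\mathcal M$ be the set of $u$ such that

$$\|u\|^p\le s,\qquad|u|\ge1\ \text{ on }\{u\ne0\},\qquad R(u)\ge R(0)+(b-4\eta)\|u\|^p.$$

It contains $0$. Say that $v$ extends $u$ if $v=u$ a.e. on $\{u\ne0\}$. Increasing sequences in $\mathcal M$ converge in norm, and their limits lie in $\mathcal M$ because $R$ is continuous. As in the proof of Proposition 3.1, nearly maximizing $\|u\|^p$ at each step produces a maximal element $u$. We claim that $\|u\|^p=s$. This gives (3.9) on letting $s\uparrow1$ and $\eta\downarrow0$.

Suppose that $\|u\|^p<s$. The set $C=\{u=0\}$ has positive measure, since $\mu\{u\ne0\}\le\|u\|^p<1$. Put $k=\lfloor p\rfloor$ and $P=P_u-G(u)$. Divide $C$ into $k$ sets of equal measure, and each of these into $n$ cells of equal measure. Let $X_n$ be the space of functions that are constant on the $kn$ cells and vanish off $C$. Note that $X_1\subset X_n$.

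For $h\in X_n$, let $Q_n(h)$ be the average of $P$ over the rearrangements of $h$ by all permutations of the cells. This is a symmetric polynomial of degree at most $k$ without constant term. It is therefore a linear combination of the products

$$\int h^{j_1}d\mu\cdots\int h^{j_l}d\mu,\qquad l\ge1,\quad j_i\ge1,\quad j_1+\dots+j_l\le k.$$

These products are linearly independent on $X_1$, because the first $k$ power sums in $k$ variables are algebraically independent. On the unit ball of $X_1$ we have $|Q_n|\le\sup_{\|h\|\le1}|P(h)|$. So the coefficients of $Q_n$ are bounded independently of $n$, and there is a constant $K$ such that, for all $n$,

$$|Q_n(h)|\le K\max_{1\le j\le k}\Big|\int h^j\,d\mu\Big|\qquad(h\in X_n,\ \|h\|\le1).\tag{3.10}$$

Choose $M\ge1$ with $KM^{j-p}<\eta$ for all integers $1\le j<p$. Choose $e_+>M$ and $e_-<-M$ with $f(e_\pm)\ge(b_\pm-\eta)|e_\pm|^p$. Put $(\theta_+,\theta_-)=(\frac12,\frac12)$ if $p$ is odd. Otherwise take $(1,0)$ or $(0,1)$, so that in all cases $\theta_+b_++\theta_-b_-=b$. Finally, choose $t>0$ so small that $2t<\min\{\mu(C),s-\|u\|^p\}$ and

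$$G(u+h)-G(u)\le P(h)+\eta\|h\|^p\qquad\text{whenever }\|h\|^p\le2t.$$

There are $h_n\in X_n$ with values in $\{0,e_+,e_-\}$ such that $|e_\pm|^p\mu\{h_n=e_\pm\}\to\theta_\pm t$. They satisfy $\|h_n\|^p\to t$ and $\liminf F(h_n)\ge(b-\eta)t$. Moreover, $|\int h_n^j\,d\mu|\le M^{j-p}\|h_n\|^p$ for $j<p$, and $\int h_n^p\,d\mu\to0$ if $p$ is odd. By (3.10), $Q_n(h_n)\le\eta\|h_n\|^p$ for large $n$. Hence some rearrangement $h$ of some $h_n$ satisfies

$$0<\|h\|^p\le2t,\qquad P(h)\le\eta\|h\|^p,\qquad F(h)\ge(b-2\eta)\|h\|^p.$$

The supports of $u$ and $h$ are disjoint, so $F(u+h)=F(u)+F(h)$ and $\|u+h\|^p=\|u\|^p+\|h\|^p$. It follows that $R(u+h)\ge R(u)+(b-4\eta)\|h\|^p$. Thus $u+h$ is a proper extension of $u$ in $\mathcal M$, contradicting maximality. □

For $f(e)=|\sin e|$ and every $p\ge2$, Theorem 3.7 gives $d(F,C^\infty)=0$. On the other hand, $d(F,\mathcal U_p)=d(F,\mathcal P_{\lfloor p\rfloor})>0$, as one sees by restricting $F$ to constant functions. So uniformity of the remainder can be dropped from (3.6), for all $F$, exactly when $p<2$.
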